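# Cross-layer Caching Gain with a Blind Server: Schemes and Performance Limits in Two-layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network with a server, $K_1$ helpers, $K_2\ge2$ users per helper, and at least as many files as users. Helpers and users cache each bit independently with probabilities $p$ and $q$, respectively. The S&C scheme of Zhang et al. lowers the server rate by the factor $1-q$, but its server must know which bits each user holds. We ask what remains of this cross-layer gain when the server is *blind*, so that only the helpers and users have this knowledge. For this placement, large files, and arbitrary delivery codes, we determine both ends of the rate tradeoff exactly. The minimum server rate is precisely that of S&C, but at this rate a helper has no multicast gain on contents outside its own cache. If the helpers keep their minimum rate instead, the best factor is $1-\big((K_2-1)q^{K_2-1}+q^{K_2}\big)/K_2$. Between the two ends, the helpers can multicast syndromes that they cannot decode. For fixed $p,q\in(0,1)$ and $0<\varepsilon\le q/(1-q)$, a server rate of $1+\varepsilon$ times the minimum leads to an optimal helper rate of order $\min\{K_2,1/\varepsilon\}$. Our bounds in this range differ by a factor of at most $5+2\min\{K_1,1/p\}$.

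## I. Introduction

Caching moves traffic away from peak hours by storing contents near the users. Maddah-Ali and Niesen showed that cached contents also serve as side information, so that one coded transmission can satisfy several distinct requests [1]. This gain persists when every user caches bits at random [2].

Karamchandani et al. extended these ideas to a network in which a server reaches the users through cache-equipped helpers [3]. In their scheme A, each helper decodes all the files requested by its users and then encodes them again. Zhang et al. observed that a helper can skip the bits that the requesting user already holds [4]. Their S&C scheme thereby multiplies the server rate by $1-q$ and leaves the helper rate unchanged. They call this the *cross-layer caching gain* (CCG).

The two schemes need different information. In scheme A, each transmitter only knows the caches of its children. In S&C, the server must also know which bits each of the $K_1K_2$ users is missing. This is harmless if caches are generated from short public seeds. If they are filled by overhearing a lossy broadcast, however, describing one user's share of an $F$-bit file takes about $h(q)F$ bits, where $h$ is the binary entropy. For $q\le1/2$, this is at least twice the size of the share. A helper may also be unwilling to disclose its users' caches. It is therefore natural to ask how much of the CCG can be obtained with only the information used by scheme A.

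### A. Main contributions

We keep the random placement of S&C and let the file size tend to infinity. The converse bounds allow nonlinear delivery.

- We give a *masking scheme* that has the helper rate of scheme A and a strictly smaller server rate. We prove that no blind scheme with this helper rate does better.
- We prove that the S&C server rate is exactly the minimum for a blind server, and we find the minimum helper rate at that point. In particular, the two S&C rates are each achievable blindly, but not together.
- We give a *grid scheme* for the intermediate rates. It approaches the S&C server rate within any fixed factor $1+\varepsilon$ while the helper rate stays bounded as $K_2$ grows. Its helper rate is optimal within a factor of $5+2\min\{K_1,1/p\}$. The factor is $14$ among schemes in which each helper extracts information only about its own users' files.

### B. Related works

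Later work on two-layer networks studies concurrent transmission [5], centralized designs [6], and coded placement [7]. In all of these, the server knows the users' placement. Tension between the layers is discussed in [3, Example 2] and [6], where it comes from the choice of placement. Here the placement is fixed, and the tension comes from what the server does not know.

The closest model is blind index coding [8], in which a sender knows only the statistics of the receivers' side information. There the sender reaches the receivers directly, whereas our problem is what an informed relay can do with a blind sender's message. Blind cache updates [9] concern a server that does not know which contents have changed. To our knowledge, scheme A is the only earlier two-layer scheme for this placement that works with a blind server.

We use several known tools. Sending syndromes to a receiver with side information goes back to [10]. Indexing subfiles by a product set appears in [11], and omitting linearly dependent transmissions appears in [12]. Lemma 3 is the acyclic bound for uncoded placement [12], [13], with its slack terms retained. Conditionally independent copies were introduced into entropy inequalities in [14]. Appendix C uses a standard sampling inequality for submodular functions [15].

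## II. System Model

The server holds $N$ independent uniform files of $F$ bits. It broadcasts to $K_1\ge1$ helpers, and each helper broadcasts to its own $K_2\ge2$ users. All links are error-free, and $N\ge K_1K_2$. We write $K=K_2$. Let $W$ be the library and $W_S$ its restriction to a set $S$ of bit positions.

Helper $i$ stores $W_{T_i}$, and its $j$-th user stores $W_{P_{i,j}}$. Each position belongs to $T_i$ with probability $p=M_1/N\in[0,1)$ and to $P_{i,j}$ with probability $q=M_2/N\in(0,1)$, all independently. Here $M_1$ and $M_2$ are the normalized cache sizes.

Let $\omega$ consist of all these index sets and any random numbers used by the scheme. It is independent of $W$. The server sees only a part $\omega_0$ of $\omega$, which includes the sets $T_i$ and is independent of the sets $P_{i,j}$. All nodes know the requests. A *blind scheme* operates as follows.

1. The server sends a function $X$ of $(W,\omega_0)$.
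2. Helper $i$ sends a function $Y_i$ of $(X,W_{T_i},\omega)$.
3. User $(i,j)$ decodes its file from $(Y_i,W_{P_{i,j}},\omega)$.

As in [2]–[4], signaling between a helper and its users is not counted.

A pair $(R_1,R_2)$ is *feasible* if there are blind schemes in which, for all requests, $X$ has at most $(R_1+o(1))F$ bits, each $Y_i$ has at most $(R_2+o(1))F$ bits, and the error probability tends to zero as $F\to\infty$. The set of feasible pairs is closed.

We use the notation
$$\gamma(z,k)=\sum_{s=1}^k(1-z)^s,\qquad u=(1-p)(1-q),\qquad b=\frac{\gamma(p,K_1)}{1-p}\le\min\Big\{K_1,\frac1p\Big\}.$$
Scheme A achieves $\big(K\gamma(p,K_1),\gamma(q,K)\big)$. The S&C scheme, which is not blind, has the same helper rate and the server rate
$$R_1^{SC}=K(1-q)\gamma(p,K_1)=Kub. \tag{1}$$

## III. Blind Delivery: The Masking and Grid Schemes

### A. Principle and results

A blind server can obtain the CCG by sending $(1-q+o(1))F$ random parities of each requested file. The difficulty is that no user knows any of these parities, so the helper has no evident way to multicast them. Our schemes send somewhat more parities, and the helper turns the surplus into multicast opportunities.

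**Lemma 1 (Masking scheme).** The following pair is feasible:
$$R_1=\big(K-(K-1)q^{K-1}-q^K\big)\gamma(p,K_1),\qquad R_2=\gamma(q,K). \tag{2}$$

**Lemma 2 (Grid scheme).** For every integer $t\ge1/q$, the following pair is feasible:
$$R_1=\frac{t}{t-1}R_1^{SC},\qquad R_2=p\gamma(q,K)+ut\Big(1-\big(1-\tfrac1t\big)^K\Big). \tag{3}$$

**Remark 1 (Comparison with [3] and [4]).** The pair (2) strictly improves on scheme A. If $1/q$ is an integer, then (3) with $t=1/q$ is the pair of scheme A. As $t\to\infty$, the server rate in (3) tends to that of S&C. The placement does not depend on $t$, so $t$ can be chosen at delivery time.

### B. Delivery from the server to the helpers

A *local code* with rates $(m,r)$ is a blind scheme for one helper without a cache, whose server message depends only on the $K$ requested files. Any local code yields the feasible pair
$$\big(m\,\gamma(p,K_1),\ \ p\gamma(q,K)+(1-p)r\big). \tag{4}$$

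To see this, split each file into segments according to the set $\mathcal S$ of helpers that cache a bit. With high probability, a segment has $p^{|\mathcal S|}(1-p)^{K_1-|\mathcal S|}F\pm F^{2/3}$ bits. Trim the segments to deterministic lengths, and send the $o(F)$ remaining bits uncoded through both layers. The users' index sets on each segment are still independent with density $q$.

For $i\notin\mathcal S$, let $U_{i,\mathcal S}$ be the server message of the local code for the $\mathcal S$-segments of the files requested at helper $i$. For every nonempty $\mathcal S$, the server sends $\bigoplus_{i\in\mathcal S}U_{i,\mathcal S\setminus\{i\}}$. The rate is
$$m\sum_{s=1}^{K_1}\binom{K_1}{s}p^{s-1}(1-p)^{K_1-s+1}=m\gamma(p,K_1).$$
Each helper in $\mathcal S$ computes the other terms from its cache and recovers its own. It runs the local code on the fraction $1-p$ that it has not cached, and the delivery of [2] on the rest. This proves (4).

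It remains to construct two local codes. Below, $w_k\in\mathbb F_2^F$ is the file requested by user $k$. Repeated requests are treated separately, and nothing requires the $w_k$ to be distinct.

### C. Local code of the masking scheme

*1) Server.* Fix a small $\eta>0$. Let $\Phi$ and $\Psi$ be independent uniform binary matrices with $F$ columns and with $(1-q^{K-1}+\eta)F$ and $(q^{K-1}-q^K+\eta)F$ rows, respectively. The server sends
$$\Phi w_1,\ \dots,\ \Phi w_K,\qquad \Psi(w_1+\dots+w_K).$$

*2) Helper.* Let $I_k$ be the positions of $w_k$ cached by all users other than $k$. With high probability, the columns of $\Phi$ outside $I_k$ are linearly independent. The helper applies their left inverse to $\Phi w_k$ and puts zeros on $I_k$. The result has the form
$$\hat w_k=w_k+B_k(w_k|_{I_k}).$$
The known linear map $B_k$ is independent of $\Psi$. It is injective because its output on $I_k$ equals its input. The helper first broadcasts
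$$\Psi\sum_k(w_k+\hat w_k)=\sum_k\Psi B_k(w_k|_{I_k}). \tag{5}$$
It then applies the delivery of [2] to the masked files $\hat w_k$. It omits the message addressed to all $K$ users, which would have had length $(q^{K-1}-q^K+o(1))F$.

*3) Users.* User $j$ knows every term of (5) with $k\ne j$. The matrix $\Psi B_j$ is uniform, so with high probability the user solves for its $(q^{K-1}-q^K+o(1))F$ missing bits in $I_j$. These are exactly the bits that the omitted message would have supplied.

Every user now knows every mask $w_k+\hat w_k$. It can therefore convert between bits of $w_k$ and bits of $\hat w_k$, and decode the remaining messages as in [2].

Letting $\eta\to0$ gives $m=K-(K-1)q^{K-1}-q^K$ and $r=\gamma(q,K)$. With (4), this proves Lemma 1. ∎

### D. Local code of the grid scheme

*1) Server.* Put $\delta=(1-q)/(t-1)$ and $\kappa=q-\delta$. Then $\kappa\ge0$ and $\kappa+t\delta=1$.

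Fix $\eta>0$. Choose $n$ and a binary matrix $\Phi$ with $n$ columns and at most $(t\delta+\eta)n$ rows, such that a random set of columns of density $t\delta$ is linearly independent with probability at least $1-\eta$. Averaging over uniform matrices shows that this is possible for large $n$. We keep $n$ fixed as $F\to\infty$.

The server cuts each requested file into blocks of $n$ bits and sends the syndrome $\Phi w$ of every block $w$. It also sends $(K+2)\eta F$ random parities of each requested file, which the helper forwards.

*2) Labels.* For every block and every user $j$, the helper draws $a_j$ uniformly from $\{0,\dots,t-1\}$. It then labels the positions of the block independently.

- A position cached by user $j$ gets the label $*$ with probability $\kappa/q$, and the label $a_j$ otherwise.
- Any other position gets a uniform label from $\{0,\dots,t-1\}\setminus\{a_j\}$.

These draws are shared with the users. Call the labeling $\lambda_j$. The positions labeled $*$ form user $j$'s *core*, and those labeled $c$ form its *part $c$*. Thus user $j$ holds exactly its core and its part $a_j$.

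Given any value of $a_j$, a position has label $*$ with probability $\kappa$ and each other label with probability $\delta$. Hence $a=(a_1,\dots,a_K)$ is uniform and independent of $\lambda=(\lambda_1,\dots,\lambda_K)$.

Call $\lambda$ *good* if, for every user, the columns of $\Phi$ outside its core are linearly independent. This has probability at least $1-K\eta$. For good $\lambda$, left inverses give linear maps $\Lambda_{j,c}$ such that
$$\Lambda_{j,c}\Phi w=(\text{part $c$ of }w)+(\text{a linear function of the core of }w), \tag{6}$$
where the part and the core are those of user $j$.

*3) Helper.* A *batch* consists of blocks with a common good $\lambda$. It contains one block $w_k(a)$ of the $k$-th requested file for every $k$ and every $a\in\{0,\dots,t-1\}^K$. There are finitely many pairs $(\lambda,a)$. By the law of large numbers, all but $(K\eta+o(1))F$ bits of each file can be arranged in batches.

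Let $a^{k\to v}$ denote $a$ with its $k$-th coordinate replaced by $v$. For each batch and each $v\in\{1,\dots,t-1\}$, define
$$\Delta_{k,v}(a)=w_k(a^{k\to v})+w_k(a^{k\to0}),\qquad y_v(a)=\sum_{k=1}^K\Phi\,\Delta_{k,v}(a).$$
The helper computes $y_v(a)$ from the syndromes. It broadcasts this value at the $t^K-(t-1)^K$ points $a$ that have a zero coordinate.

*4) Users.* Suppose that $a$ has no zero coordinate, and consider the $2^K$ points obtained by setting a subset of its coordinates to zero. The sum of $y_v$ over these points vanishes, because the $k$-th term of $y_v$ does not depend on $a_k$. The users therefore know $y_v$ everywhere.

User $j$ applies $\Lambda_{j,a_j}$ to $y_v(a)$. For $k\ne j$, both blocks in $\Delta_{k,v}(a)$ have $j$-th coordinate $a_j$. The user holds their cores and their parts $a_j$, so it cancels these terms by (6). It also holds the cores of its own blocks, and thus obtains part $a_j$ of $\Delta_{j,v}(a)$. Since $\Delta_{j,v}(a)$ does not depend on $a_j$, varying $a_j$ reveals all its parts.

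The user now knows all differences among the $t$ blocks $w_j(a^{j\to c})$, $0\le c<t$. It holds part $c$ of the $c$-th block, so it recovers part $c$ of all of them, for every $c$. The bits outside the batches are then recovered from the random parities with high probability.

*5) Rates.* A batch contains $t^Kn$ bits of each file and costs the helper $(t-1)\big(t^K-(t-1)^K\big)$ syndromes. Letting $\eta\to0$ gives
$$m=\frac{t}{t-1}K(1-q),\qquad r=(1-q)\,t\Big(1-\big(1-\tfrac1t\big)^K\Big).$$
With (4), this proves Lemma 2. ∎

## IV. Performance Limits

All statements in this section refer to the placement and parameter ranges of Section II.

### A. The two ends of the tradeoff

**Theorem 1.** Every feasible pair satisfies $R_1\ge R_1^{SC}$ and $R_2\ge\gamma(q,K)$. Moreover:

(a) At $R_2=\gamma(q,K)$, the minimum server rate is $\big(K-(K-1)q^{K-1}-q^K\big)\gamma(p,K_1)$.

(b) At $R_1=R_1^{SC}$, the minimum helper rate is $p\gamma(q,K)+Ku$.

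*Proof.* Achievability follows from Lemma 1 and from Lemma 2 with $t\to\infty$. The two general bounds are proved in Appendix A. The converses of (a) and (b) are proved in Appendices B and C. ∎

The term $Ku$ in (b) is the cost of sending separately to each user all the bits that neither it nor its helper has cached. Since $K(1-q)>\gamma(q,K)$, the S&C pair is not feasible.

### B. Intermediate rates

**Definition 1.** Let $R_2^*(\varepsilon)$ be the minimum feasible helper rate at $R_1=(1+\varepsilon)R_1^{SC}$.

**Definition 2.** A blind scheme is *separable* if each helper $i$ first computes from $(X,W_{T_i},\omega_0)$ a variable $U_i$ that depends only on $\omega_0$ and its own users' requested files, and then forms $Y_i$ from $(U_i,W_{T_i},\omega)$.

Scheme A and both schemes of Section III are separable.

**Theorem 2.** For every $\varepsilon\ge0$,
$$R_2^*(\varepsilon)\ge\frac u2\Big(1+\frac1{2/K+b\varepsilon}\Big). \tag{7}$$
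Separable schemes with the same server rate also satisfy
$$R_2\ge\frac{u}{4(2/K+\varepsilon)}. \tag{8}$$
For $0<\varepsilon\le q/(1-q)$, the grid scheme with $t=1+\lceil1/\varepsilon\rceil$ meets this server rate. Its helper rate is at most $(5+2b)R_2^*(\varepsilon)$, and at most $14$ times the minimum over separable schemes. For $\varepsilon\ge q/(1-q)$, we have $R_2^*(\varepsilon)=\gamma(q,K)$.

*Proof.* Bounds (7) and (8) are proved in Appendix D. The stated $t$ satisfies $1/q\le t\le2+1/\varepsilon$ and $t/(t-1)\le1+\varepsilon$. With $\mu=\min\{K,1/\varepsilon\}$, the helper rate in (3) is therefore at most
$$p\gamma(q,K)+2u+u\mu.$$
Since $\mu(2/K+b\varepsilon)\le2+b$, bound (7) gives $2u+u\mu\le(4+2b)R_2^*$. Theorem 1 gives $p\gamma(q,K)\le R_2^*$.

For a separable scheme, (8) gives $u\mu\le12R_2$. Also, $u\le(1-p)\gamma(q,K)$ gives $p\gamma(q,K)+2u\le2R_2$. The last assertion follows from Theorem 1(a). ∎

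For fixed $p,q\in(0,1)$, it follows that $R_2^*(\varepsilon)=\Theta(\min\{K_2,1/\varepsilon\})$, uniformly in $K_1$, $K_2$, $N$ and $0<\varepsilon\le q/(1-q)$.

**Remark 2 (Overall traffic compared with [3] and [4]).** Fix $p,q,K_1$ and let $K\to\infty$. The minimum of $R_1+K_1R_2$ over blind schemes exceeds the S&C value by $\Theta(\sqrt K)$, whereas scheme A exceeds it by $\Theta(K)$.

The upper bound follows from (3) with $t=\lceil\sqrt K\rceil$. For the lower bound, $\varepsilon\ge K^{-1/2}$ adds at least $ub\sqrt K$ to the server rate. Otherwise (7) gives $R_2\ge u\sqrt K/(4+2b)$, while $\gamma(q,K)\le1/q$.

This comparison concerns the CCG only. An informed server can also multicast directly to the users and keep $R_1$ bounded in $K$ [3], which Theorem 1 rules out for a blind server.

**Remark 3 (A short report does not help).** The converses still hold if the server receives $o(F)$ bits computed from $\omega$. Marton's inequality [16] states that a law $Q$ on $\{0,1\}^k$ can be coupled to a product law $\Pi$ with expected Hamming distance at most $\sqrt{kD(Q\|\Pi)/2}$, with $D$ in nats.

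Add the report to $\omega_0$. The conditional law of the users' index sets then has average divergence $o(F)$ from their product law. These sets can thus be coupled, at expected distance $o(F)$, to sets that have the product law and are independent of the new $\omega_0$. Add the new sets to $\omega$. The decoding condition (9) below holds for them, so the appendices apply unchanged.

## V. Numerical Results

The table evaluates the formulas for $p=0.1$, $q=0.5$, $K_1=10$ and $N=1000$. Each entry lists $R_1$, $R_2$ and $R_1+K_1R_2$.

| Scheme | $K_2=2$ | $K_2=100$ |
|---|---|---|
| Scheme A [3] | 11.72, 0.750, 19.22 | 586.2, 1.00, 596.2 |
| Masking | 7.33, 0.750, 14.83 | 586.2, 1.00, 596.2 |
| Grid, $t=9$ | 6.59, 0.925, 15.84 | 329.7, 4.15, 371.2 |
| Grid, $t\to\infty$ | 5.86, 0.975, 15.61 | 293.1, 45.10, 744.1 |
| S&C [4] (not blind) | 5.86, 0.750, 13.36 | 293.1, 1.00, 303.1 |

With two users per helper, masking recovers three quarters of the CCG at no cost to the helpers. With 100 users, its gain is negligible, and Theorem 1(a) shows that this is unavoidable. The grid scheme with $t=9$ then recovers seven eighths of the CCG at helper rate $4.15$. By Theorem 1(b), recovering all of it requires helper rate $45.10$.

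## VI. Conclusions

For independent random placement and a blind server, we determined both ends of the two-layer rate tradeoff exactly. The full CCG is incompatible with any multicast gain on contents that the helper has not cached. Any fixed fraction of it below one, however, is compatible with a helper rate that is bounded in the number of users. The intermediate tradeoff is determined only up to the factors in Theorem 2. Its exact form remains open, as do the dependence on $b$ for nonseparable schemes and the performance at moderate file sizes.

## Appendix A: Basic Bounds

In all appendices the requests are distinct. Let $D_{i,j}$ be the positions of the file requested by user $(i,j)$, and let $G_i=\bigcup_jD_{i,j}$. When one helper is fixed, we drop $i$ and write $A_j=P_j\cup D_j$.

All entropies are conditioned on $\omega$ and divided by $F$. For a set of positions, $|S|$ denotes its expected size divided by $F$. We omit terms that vanish as $F\to\infty$ with all other parameters fixed. Fano's inequality then reads
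$$H(W_{D_{i,j}}\mid Y_i,W_{P_{i,j}})=0. \tag{9}$$

A set is *fresh* if its memberships are independent of each other and of $(W,\omega_0)$. Its density may depend on the file. Newly introduced fresh sets are drawn independently and added to $\omega$.

If $V$ is a function of $(W,\omega_0)$, $D$ is a union of files and $S$ is fresh, then $H(W_D\mid V,W_S)$ depends on $S$ only through its densities. By coupling, it is nonincreasing in these densities. This is where blindness enters. In particular, (9) implies, for a fresh $S$ of density $q$,
$$H(W_{G_i}\mid X,W_{T_i\cup S})=0\quad\text{for all }i. \tag{10}$$

**Lemma 3.** Let the sets $C_s,Q_s$, $1\le s\le k$, be determined by $\omega$, and suppose that $H(W_{Q_s}\mid U,W_{C_s})=0$. Put $E_s=\bigcup_{l\le s}(C_l\cup Q_l)$. Then
$$I(U;W_{E_k})=\sum_s\big|Q_s\setminus(C_s\cup E_{s-1})\big|+\sum_sI(U;W_{C_s}\mid W_{E_{s-1}}).$$

*Proof.* Apply the chain rule in the order $C_1,Q_1,C_2,Q_2,\dots$. By hypothesis, the term for $Q_s$ equals $H(W_{Q_s}\mid W_{C_s\cup E_{s-1}})$, which is the stated size. ∎

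First take $U=Y$ and the pairs $(P_j,D_j)$, with user $j$ first and user $l$ second. This gives
$$R_2\ge\gamma(q,K)+I(Y;W_{P_l}\mid W_{A_j})\qquad(j\ne l). \tag{11}$$

Next let $S$ be any fresh set that satisfies (10) and has $|G_i\setminus S|=m$ for all $i$. Taking $U=X$ and the pairs $(T_i\cup S,G_i)$ gives
$$R_1\ge m\gamma(p,K_1)+I(X;W_{T_1\cup S}). \tag{12}$$
For density $q$ and $V=(X,W_{T_1})$, it follows that
$$I(V;W_{S\setminus T_1})=I(X;W_S\mid W_{T_1})\le R_1-R_1^{SC}. \tag{13}$$
Inequalities (11) and (13) contain the two general bounds of Theorem 1.

## Appendix B: Server Rate at the Minimum Helper Rate

Suppose that $R_2=\gamma(q,K)$. We show that the requested files can be decoded from the helper's knowledge with a much sparser cache than a user actually has.

Fix a helper and put $g(S)=I(Y;W_S)=|S|-H(W_S\mid Y)$. This function is nondecreasing and supermodular, and $g(S\cup S')\le g(S)+|S'\setminus S|$. By (11), $g(P_1\cup A_j)=g(A_j)$ for $j\ne1$.

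Let $J_k=A_1\cap\dots\cap A_k$. We claim that
$$g(J_k)\ge g(P_1)+(1-q)q^{k-1}. \tag{14}$$
For $k=1$, this follows from (9). For the induction step, note that
$$J_k\setminus(P_1\cup A_{k+1})=(D_1\cap P_2\cap\dots\cap P_k)\setminus(P_1\cup P_{k+1})$$
has size $(1-q)^2q^{k-1}$. Hence $g(J_k\cup A_{k+1})\le g(A_{k+1})+(1-q)^2q^{k-1}$. Supermodularity now gives
$$g(J_{k+1})\ge g(J_k)+g(A_{k+1})-g(J_k\cup A_{k+1})\ge g(P_1)+(1-q)q^k.$$

Put $C=P_1\cap J_K$ and $Q=J_K\setminus C$. Then $|Q|=(1-q)q^{K-1}$ and $g(C)\le g(P_1)$. So (14) gives $I(Y;W_Q\mid W_C)\ge|Q|$. With $V=(X,W_T)$, we conclude that $H(W_Q\mid V,W_C)=0$.

Given $(C,\omega_0)$, the set $Q$ contains each position of $D_1\setminus C$ with probability $\theta=(1-q)q^{K-1}/(1-q^K)>0$, and no other positions. Order the positions of $D_1$. In the chain rule for $H(W_Q\mid V,W_C)$, condition each term on all earlier bits of $D_1$. The resulting terms do not depend on $Q$, because the server is blind. Averaging over $Q$ yields
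$$0=H(W_Q\mid V,W_C)\ge\theta\,H(W_{D_1}\mid V,W_C).$$

The set $C$ is fresh. It has density $q^{K-1}$ on $D_2,\dots,D_K$ and density $q^K$ on all other files. The same argument applies to every user of every helper.

Now let $S$ be fresh, with density $q^K$ on each $D_{i,1}$ and density $q^{K-1}$ elsewhere. By monotonicity in the densities, $W_{D_{i,1}}$ has zero entropy given $(X,W_{T_i\cup S})$. Likewise, $S\cup D_{i,1}$ is dense enough for every other user of helper $i$. Thus $S$ satisfies (10), and (12) applies with
$$m=(1-q^K)+(K-1)(1-q^{K-1}).$$
This proves the converse of Theorem 1(a). ∎

## Appendix C: Helper Rate at the Minimum Server Rate

### A. Copies of the library

Let $T$ be determined by $\omega_0$. Let $V$ be a function of $(W,\omega_0)$ that includes $W_T$, and suppose that $Y$ is a function of $(V,\omega)$. *Copies over $V$* are libraries that, together with $W$, are conditionally independent and identically distributed given $(V,\omega)$. They have the following properties.

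- Each copy has the same joint law with $(V,Y,\omega)$ as $W$. It therefore agrees with $W$ on $T$ and satisfies (9) with the same $Y$.
- Given $\omega$, their joint law depends only on $\omega_0$.
- If $\xi_1,\dots,\xi_k$ are observations of distinct copies, then $I(V;\xi_1,\dots,\xi_k)\le\sum_lI(V;\xi_l)$ and $I(W;\xi_1,\dots,\xi_k)=I(V;\xi_1,\dots,\xi_k)$. Both statements also hold given $W_T$.

### B. Converse of Theorem 1(b)

Suppose that $R_1=R_1^{SC}$. Take helper 1, with $T=T_1$ and $V=(X,W_T)$, and let $S$ be fresh with density $q$. Fix $L$ and give user $j$ the copies $W^{j,1},\dots,W^{j,L}$. Define
$$Z=\big(W^{j,l}_{P_j\setminus T}\big)_{j,l},\qquad O=\big(W^{j,l}_{P_j\cup D_j}\big)_{j,l},\qquad O'=\big(W^{j,l}_{S\cup D_j}\big)_{j,l}.$$
By (13), $I(Z;V)=0$. Hence $H(Z\mid W_T)=H(Z\mid V)=KL\,H(W_S\mid V)$.

*1) Contents cached by the helper.* Apply Lemma 3 to $U=(Y,Z)$ and the pairs $(P_j\cap T,D_j\cap T)$. Its hypothesis holds by decoding in the copy $W^{j,1}$. We obtain $I(Y,Z;W_T)\ge p\gamma(q,K)$, and therefore $I(Y;W_T\mid Z)\ge p\gamma(q,K)$.

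By (9), we also have $H(O\mid Y,Z,W_T)=0$. Consequently,
$$R_2\ge I(Y;W_T\mid Z)+H(Y\mid Z,W_T)\ge p\gamma(q,K)+H(O\mid W_T)-KL\,H(W_S\mid V). \tag{15}$$

*2) Making the index sets equal.* We claim that $H(O\mid W_T)\ge H(O'\mid W_T)$. Fix $\omega_0$, a position $x$, and the memberships of all other positions. The entropy of $O$ given $W_T$ is then a submodular function $f$ of $J=\{j:x\in P_j\}$. Writing $[j]=\{1,\dots,j\}$, we have
$$f(J)\ge f(\emptyset)+\sum_{j\in J}\big(f([j])-f([j-1])\big).$$
Taking expectations gives $\mathbb Ef(J)\ge(1-q)f(\emptyset)+qf([K])$. Thus replacing the $K$ independent memberships of $x$ by one common membership cannot increase the entropy. Doing this for each position in turn proves the claim.

Since $H(O'\mid V)\ge KL\,H(W_S\mid V)$, inequality (15) now yields
$$R_2\ge p\gamma(q,K)+I(O';V\mid W_T). \tag{16}$$

*3) Letting the number of copies grow.* Let $O'_j$ be the part of $O'$ that belongs to user $j$. Then
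$$I(O';V\mid W_T)=I(O';W\mid W_T)\ge I(O';W_G\mid W_{S\cup T})\ge Ku-\sum_jH(W_{D_j}\mid O'_j,W_{S\cup T}).$$
By (10), the $j$-th summand is at most $I(W_{S\cup D_j};V\mid O'_j,W_T)$.

The $L$ components of $O'_j$, followed by $W_{S\cup D_j}$, form a sequence $\xi_1,\dots,\xi_{L+1}$ that is conditionally independent and identically distributed given $V$. The quantities
$$I(\xi_l;V\mid\xi_{<l},W_T)=H(\xi_l\mid\xi_{<l},W_T)-H(\xi_1\mid V)$$
are nonincreasing in $l$, and their sum is at most $H(V\mid W_T)\le R_1$. The last one is therefore at most $R_1/(L+1)$. Substituting into (16),
$$R_2\ge p\gamma(q,K)+Ku-\frac{KR_1}{L+1}.$$
This holds for every fixed $L$, which proves the converse. ∎

## Appendix D: Lower Bounds at Intermediate Rates

**Lemma 4.** Fix a helper, and let $T$ and $V$ be as in Appendix C-A. Let $S$ be fresh with density $q$. Suppose that $|D_j\setminus(S\cup T)|=\nu>0$ for all $j$, and that $I(V;W_{S\setminus T})\le\sigma$. Then
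$$R_2\ge\frac\nu2+\frac{K\nu^2}{4\nu+2\sigma}.$$

*Proof.* Give user $j$ one copy $W^j$ over $V$, and put $O_j=W^j_{P_j\cup D_j}$. Then $I(V;O_j\mid W_T)\le\sigma+\nu$. For a set $J$ of $s$ users and $k\notin J$, define
$$e(k,J)=H(W^k_{D_k}\mid W^k_{P_k},O_J,W_T)=\nu-I(W_{D_k};O_J\mid W_{S\cup T}).$$
The second equality holds because $(W^k,P_k)$ can be exchanged with $(W,S)$. The files are independent given $W_{S\cup T}$, so
$$\sum_{k\notin J}I(W_{D_k};O_J\mid W_{S\cup T})\le I(W;O_J\mid W_T)=I(V;O_J\mid W_T)\le s(\sigma+\nu).$$
Put $z=(2\nu+\sigma)/(K\nu)$. Some $k\notin J$ therefore satisfies
$$e(k,J)\ge\nu-\frac{s(\sigma+\nu)}{K-s}=\frac{K\nu(1-sz)}{K-s}.$$
As $e(k,J)\ge0$, this implies $e(k,J)\ge\nu\max\{1-sz,0\}$.

Order the users by choosing such a $k$ at each step. By (9), each term in the chain rule for $I(Y;O_1,\dots,O_K\mid W_T)$ is at least the corresponding $e(k,J)$. Since $z\ge2/K$, terms with $s\ge K$ in the following sum vanish, and
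$$R_2\ge\nu\sum_{s\ge0}\max\{1-sz,0\}\ge\nu\Big(\frac12+\frac1{2z}\Big).$$
The last step is the trapezoid bound for the integral of a convex function. ∎

*Proof of (7).* Use helper 1, with $T=T_1$, $V=(X,W_{T_1})$ and $\nu=u$. By (1) and (13), Lemma 4 applies with $\sigma=\varepsilon Kub$. ∎

*Proof of (8).* Put $T^i=T_1\cup\dots\cup T_i$, $\nu_i=u(1-p)^{i-1}$ and $\sigma_i=I(U_i;W_S\mid W_{T^i})$. We pass to a subsequence of file sizes on which the $\sigma_i$ converge. The chain rule and separability give
$$R_1\ge\sum_iI\big(X;W_{G_i}\mid W_{T^i},W_{G_1},\dots,W_{G_{i-1}}\big)\ge\sum_iH(U_i\mid W_{T^i}).$$
Equation (10) holds with $U_i$ in place of $X$, so $H(U_i\mid W_{T^i})\ge\sigma_i+K\nu_i$. Since $\sum_i\nu_i=ub$, it follows that $\sum_i\sigma_i\le\varepsilon Kub$.

Apply Lemma 4 to helper $i$, with $T=T^i$ and $V=(U_i,W_{T^i})$. It gives $R_2(4\nu_i+2\sigma_i)\ge K\nu_i^2$. Moreover,
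$$(2-p)\sum_i\nu_i^2=u^2\sum_{s=0}^{2K_1-1}(1-p)^s\ge u^2b.$$
Summing over $i$ yields $R_2(4ub+2\varepsilon Kub)\ge Ku^2b/2$, which is (8). ∎
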